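\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\vep}{\varepsilon}
\newcommand{\p}{\overset{\Pr}{\to}}

\newtheorem{thm}{Theorem}
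\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The power of half-space tests for change-point detection in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The half-space Kolmogorov--Smirnov tests for change-point detection, recommended by Holmes, Kojadinovic and Quessy on the basis of simulations, are studied when the dimension $d$ tends to infinity and $d=o(n)$. Their local power is determined for normal scale mixtures and for changes of general shape along an unknown direction. Although half-space frequencies have a uniform error of order $\sqrt{d/n}$, the tests detect shifts of the much smaller minimax order $d^{1/4}/\sqrt n$. For a central or a known change-point, the Pitman efficiency relative to Hotelling's test is $(\pi-2)^{-1/2}\approx0.936$ at the normal law, and it is larger at the other scale mixtures considered. The efficiency of the classical test based on lower-left orthants is zero. Changes that preserve the mean given the scale obey an all-or-nothing law, with a threshold of order $\sqrt{d/n}$ given by a variational formula. The lower half of that law is proved for $d^5=O(n)$.
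\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ in $\R^d$ and the problem of deciding between
$$
H_0:\ \mbox{the observations have a common law } P_0
$$
and
$$
H_1:\ \mbox{their law switches from } P_0 \mbox{ to some } P_1\ne P_0 \mbox{ after an unknown time } k^\star .
$$
The test of \citet{GomHor99} compares the frequencies of lower-left orthants before and after each time $k$. \citet{HKQ13} extended it to Donsker classes and tried half-spaces in place of orthants. In their simulations, in dimensions two and three, half-spaces gave much more power, and changes in dependence were much harder to detect than changes in a margin. They recommended the half-space Kolmogorov--Smirnov statistic averaged over $k$. Their theorems give the level and the consistency of all these tests, and so cannot rank them. The purpose of this work is to find out how powerful the half-space tests are.

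In fixed dimension, the limits are functionals of Gaussian fields whose laws are not known, so resampling is used \citep{BerMil86}. In growing dimension, exact power functions are available for quadratic statistics, such as those of \citet{BaiSar96} and \citet{WanPenLi15} and the half-space Cram\'er--von Mises statistic of \citet{KimBalWas20}. Efficiency of change-point tests for the mean is discussed by \citet{AstKir18}. The supremum over half-spaces is of a different nature, being the value of a nonconvex optimization problem. The work we know concerns its leading order: see \citet{BicKurNad18} and \citet{MonZho24} on projection pursuit, and \citet{Abb20} on the link with spin glasses. The usual way to guarantee power is to require that the change exceed the Vapnik--Chervonenkis error $\sqrt{d/n}$. For a shift, this asks for about $\sqrt d$ times more observations than Hotelling's test needs.

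We show that the true factor, for normal data and a central or known change-point, is $\sqrt{\pi-2}\approx1.07$. This follows from a formula for the local power that holds in the whole range $d\to\infty$, $d=o(n)$, and for every position of the change-point. On the same alternatives, the orthant test has no power on average over the direction of the shift. For changes that preserve the mean, such as a rank-one change of the covariance matrix, the rate $\sqrt{d/n}$ is the right one, and we identify the constant at which the power jumps from the level to one.

The proofs regard the half-space process as a spherical spin glass. The only spin-glass theorem taken from the literature is the Parisi formula of \citet{CheSen17}. The route from disorder chaos to a central limit theorem follows \citet{Cha14}, \citet{CheDeyPan17} and \citet{CheSen17}. The chaos theorem of the last paper requires a smooth, even covariance function, whereas ours is the arcsine, which is odd and singular. We therefore prove the chaos estimate that we need, using a concentration idea of \citet{Sub24}, and we derive the limit theorem directly for the sample.

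The limit theorems are stated in Section~\ref{theory} and turned into statements about tests in Section~\ref{tests}. Section~\ref{practice} draws practical conclusions. The appendix contains the proofs.

\section{Theoretical results for half-space statistics}
\label{theory}

\subsection{Notation and setting}

Throughout, $d=d_n\to\infty$ and $d/n\to0$. The unit sphere of $\R^d$ is $\Smc_d$, the Euclidean norm is $|\cdot|$, and $\Phi$ and $\varphi$ are the standard normal c.d.f.\ and density. Let $\HH$ be the class of functions $f_{a,b}(x)=\1(a^\top x>b)$, $a\in\Smc_d$, $b\in\R$, and let $\OO$ be the class of indicators of lower-left orthants. Put
$$
\D_n(k/n,f)=\sum_{i=1}^n c_i^kf(X_i),\qquad c_i^k=n^{-1/2}\{\1(i\le k)-k/n\}.
$$
In the notation of \citet{HKQ13}, the statistics of interest are
$$
V_{n,k}=\sup_{f\in\HH}|\D_n(k/n,f)|,\qquad V_{n,\vee}=\max_{1\le k<n}V_{n,k},\qquad V_{n,+}=\frac1n\sum_{k=1}^{n-1}V_{n,k},
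$$
and $T_{n,\vee}=\max_k\sup_{f\in\OO}|\D_n(k/n,f)|$. Note that $V_{n,k^\star}$ is the two-sample half-space statistic.

The observations are of the form
$$
X_i=\mu+S_iAZ_i,
$$
where the vector $\mu$ and the invertible matrix $A$ are arbitrary. Before the change, $Z_i$ is standard normal in $\R^d$, and $S_i>0$ is independent of $Z_i$ with a law that does not depend on $n$. This covers the normal, Student and contaminated normal families. For $i>k^\star=\ip{nt}$, where $t\in(0,1)$ is fixed, the pair $(S_i,Z_i)$ has density
\begin{equation}
\label{alt}
1+\vep_nh_n(S,e^\top Z)
\end{equation}
with respect to its former law. Here $\vep_n\ge0$, and the direction $e\in\Smc_d$ is unknown. With $N$ a standard normal variable independent of $S$, we assume that $\E\{h_n(S,N)\mid S\}=0$ and that $h_n(S,N)\to h(S,N)$ in $L^2$. The strength of the change is
$$
\lambda_n=\vep_n^2\,k^\star(n-k^\star)/n .
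$$
The null hypothesis is the case $\vep_n=0$, and $\E_0$ denotes expectation under it. Two examples will be used.
\begin{description}
\item[Shift.] The vector $\vep_nAe$ is added to the observations after $k^\star$. If $\E\exp(c/S^2)<\infty$ for some $c>0$, this is of the form~\eqref{alt} with $h=N/S$.
\item[Change in dependence.] The matrix $AA^\top$ becomes $A(I_d+\vep_nee^\top)A^\top$. Then $h=(N^2-1)/2$.
\end{description}
Finally, let $\sigma(s)=\sqrt{s(1-s)}$ and $\rho(s,s')=(s\wedge s'-ss')/\{\sigma(s)\sigma(s')\}$ be the standard deviation and the correlation function of the Brownian bridge.

\subsection{A central limit theorem under local alternatives}

Let $\Gamma$ be the centered Gaussian process on $(0,1)$ with covariance $\kappa\{\rho(s,s')\}$, where
$$
\kappa(\rho)=2\left(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\right).
$$
Its variance is $\kappa(1)=\pi-2$.

\begin{thm}
\label{thm_local}
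Assume that $\lambda_n/\sqrt{2d}\to\lambda\in[0,\infty)$ and let $\ell=\E\{Nh(S,N)\}$. Then the finite-dimensional distributions of $s\mapsto V_{n,\ip{ns}}-\E_0V_{n,\ip{ns}}$ converge to those of
$$
\V_\lambda(s)=\frac{\sigma(s)}{\sqrt{8\pi}}\left\{\Gamma(s)+\lambda\,\ell^2\rho(s,t)^2\right\},\qquad s\in(0,1).
$$
Moreover, $V_{n,\vee}-\E_0V_{n,\vee}\leadsto\V_\lambda(1/2)$ and $V_{n,+}-\E_0V_{n,+}\leadsto\int_0^1\V_\lambda(s)\,\dd s$.
\end{thm}

In this regime the mean of $\D_n$ is $O(d^{1/4})$, which is negligible next to the size $\sqrt d$ of the statistics. The change is visible nonetheless because the statistics fluctuate only on the scale one.

\subsection{A threshold for changes that preserve the mean}

When $\ell=0$, a larger change is needed. Half-spaces are then naturally sorted by $m=a^\top e\in[-1,1]$ and $b\in\R$. To first order, the change moves the probability of such a half-space by $\vep_n\Delta(m,b)$, where
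$$
\Delta(m,b)=\E\left[h(S,N)\,\1\left\{mN+\sqrt{1-m^2}\,N'>b/S\right\}\right]
$$
and $N'$ is a further independent standard normal variable. The noise level among these half-spaces will be seen to be
\begin{equation}
\label{Lmb}
L(m,b)=\inf_\psi\frac12\left\{\nu_b'(m^2)\psi(m^2)+\int_{m^2}^1\left(\nu_b''\psi+\frac1\psi\right)\dd q\right\},\qquad
\nu_b'(q)=\frac{\E\,\mathrm{e}^{-b^2/\{S^2(1+q)\}}}{2\pi\sqrt{1-q^2}} .
\end{equation}
The infimum is over concave nonincreasing functions $\psi:[m^2,1)\to(0,\infty)$, and $L(\pm1,b)=0$. The maximum of $L$ is
$$
L_*=L(0,0)=\frac1{\sqrt{2\pi}}\left\{1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right\}\approx1.091 .
$$
With infima restricted to $\Delta(m,b)\ne0$, define
$$
\gamma_*=\inf_{m,b}\frac{L_*-L(m,b)}{|\Delta(m,b)|}\qquad\mbox{and}\qquad
\gamma_\vee=\inf_{s,m,b}\frac{L_*/\{2\sigma(s)\}-L(m,b)}{\rho(s,t)|\Delta(m,b)|}.
$$
Clearly $\gamma_\vee\ge\gamma_*$, with equality when $t=1/2$.

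\begin{thm}
\label{thm_threshold}
Assume that $\E S^{-2}<\infty$, that $\E\{Nh_n(S,N)\mid S\}=0$ for all $n$, and that $\sqrt{\lambda_n/d}\to\gamma\in[0,\infty)$. Then $\gamma_*>0$ and the following hold.
\begin{enumerate}[(i)]
\item Uniformly in $s\in(0,1)$,
$$
d^{-1/2}V_{n,\ip{ns}}\p\sigma(s)\sup_{m,b}\left\{L(m,b)+\gamma\rho(s,t)|\Delta(m,b)|\right\}.
$$
\item Suppose also that $d^5=O(n)$. If $\gamma<\gamma_*$, then $V_{n,k^\star}-\E_0V_{n,k^\star}$ and $V_{n,+}-\E_0V_{n,+}$ have the same weak limits as under $H_0$. If $\gamma<\gamma_\vee$, so does $V_{n,\vee}-\E_0V_{n,\vee}$.
\end{enumerate}
\end{thm}

\section{Power and efficiency of the tests}
\label{tests}

Let $V_n$ be one of $V_{n,k^\star}$, $V_{n,\vee}$ and $V_{n,+}$. A replicate $V_n'$ of $V_n$ is obtained in one of two ways.
\begin{description}
\item[Permutations.] The statistic is recomputed after a uniform random permutation of the sample.
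\item[Multipliers.] As proposed by \citet{HKQ13}, $\D_n(k/n,f)$ is replaced by
$\sum_i\xi_ic_i^k\{f(X_i)-n^{-1}\sum_jf(X_j)\}$, with independent standard normal $\xi_i$. \emph{For this method we always assume that $d^5=O(n)$.}
\end{description}
The test rejects $H_0$ when the $p$-value $\Pr(V_n'\ge V_n\mid X_1,\dots,X_n)$ is at most $\alpha\in(0,1)$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and attach to the three statistics the respective numbers
\begin{gather*}
\eff_\star=\frac1{\sqrt{\pi-2}},\qquad
\eff_\vee(t)=\frac1{\sqrt{\pi-2}}\,\frac{t\wedge(1-t)}{t\vee(1-t)},\\
\eff_+(t)=\frac{\int_0^1\sigma(s)\rho(s,t)^2\,\dd s}{\big[\int_0^1\int_0^1\sigma(s)\sigma(s')\kappa\{\rho(s,s')\}\,\dd s\,\dd s'\big]^{1/2}}.
\end{gather*}

\begin{prop}
\label{prop_power}
Under the assumptions of Theorem~\ref{thm_local}, the rejection probability of the test based on $V_n$ tends to $\Phi(\lambda\,\ell^2\,\eff-z_\alpha)$, where $\eff$ is the number attached to $V_n$.
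\end{prop}

As a benchmark for shifts, we take Hotelling's two-sample test and give it the true change-point and the true covariance matrix. For normal data this is the $\chi^2$ test, which maximizes the minimum power over the directions $e$. The Pitman efficiency of a test is the limiting ratio of the sample size of the benchmark to its own, for the same $d$, $\vep_n$, level and power.

\begin{prop}
\label{prop_eff}
Consider a shift, with $\E S^4<\infty$ and $\E\exp(c/S^2)<\infty$ for some $c>0$. The Pitman efficiency of the test based on $V_n$ is
$$
(\E S^{-1})^2\,\E S^2\cdot\eff\ \ge\ \eff,
$$
with equality if and only if the observations are normal. In particular, it is at least $(\pi-2)^{-1/2}\approx0.936$ for $V_{n,k^\star}$, and also for $V_{n,\vee}$ when $t=1/2$.
\end{prop}

The factor $(\E S^{-1})^2\E S^2$ is the one found for spatial sign tests by \citet{WanPenLi15}. The next result shows that orthants have efficiency zero.

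\begin{prop}
\label{prop_orthants}
Consider a shift with $S=1$, $A=I_d$ and $\lambda_n/\sqrt{2d}\to\lambda$. For every finite $\lambda$, the power of the permutation test based on $T_{n,\vee}$, averaged uniformly over $e\in\Smc_d$, has limit superior at most $\alpha$.
\end{prop}

For changes that preserve the mean, the limiting power is a step function.

\begin{prop}
\label{prop_threshold}
Under the assumptions of Theorem~\ref{thm_threshold}, the power of the tests based on $V_{n,k^\star}$ and $V_{n,+}$ tends to one if $\gamma>\gamma_*$. It tends to $\alpha$ if $\gamma<\gamma_*$ and $d^5=O(n)$. The same holds for $V_{n,\vee}$ with $\gamma_\vee$ in place of $\gamma_*$.
\end{prop}

\section{Practical recommendations}
\label{practice}

The results agree with the three empirical findings recalled in the introduction. First, half-spaces should be preferred to orthants, by Propositions~\ref{prop_eff} and~\ref{prop_orthants}. Second, a change in dependence is harder than a shift. For it, $\Delta(m,b)=m^2\E\{(b/S)\varphi(b/S)\}/2$, and $\lambda_n$ has to be of order $d$ rather than $\sqrt d$.

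Third, the average over $k$ is safer than the maximum. Against changes that preserve the mean, $V_{n,+}$ has the same threshold as the test that knows $k^\star$. For shifts, use $\rho^2\le\kappa(\rho)\le(\pi-2)\rho^2$ and
$$
\int_0^1\int_0^1\sigma(s)\sigma(s')\rho(s,s')^2\,\dd s\,\dd s'=\frac{9\pi^2}{64}-\frac43 .
$$
The numerator of $\eff_+(t)$ equals $3\pi/8-1$ at $t=1/2$ and is equivalent to $3\pi t/8$ as $t\to0$. Hence $0.71<\eff_+(1/2)<0.77$, whereas $\eff_+(t)>5\,\eff_\vee(t)$ for $t$ close enough to $0$ or $1$.

The estimator $\arg\max_kV_{n,k}$ of the change-point calls for caution. By~\eqref{uniform} below and contiguity, it equals $n/2+o_P(n)$ in the setting of Theorem~\ref{thm_local}, whatever $t$ and $\lambda$ are.

All these statements are asymptotic, and they concern the supremum over all half-spaces, not its approximation by a few directions. The condition $d^5=O(n)$ comes from a crude Gaussian approximation. Sharper bounds, in the spirit of \citet{LopMas26}, may well weaken it.

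\appendix

\section{Proofs}

\subsection{Preliminaries}

The letter $C$ denotes constants that do not depend on $n$. We use without further reference Gaussian concentration, Dudley's bound, Sudakov's minoration and the Sudakov--Fernique inequality \citep{LedTal91}, as well as the bounded differences and Efron--Stein inequalities \citep{BLM13}. A class of sets of Vapnik--Chervonenkis dimension $O(d)$ has, in any $L^1(P)$, $\eta$-nets of cardinality at most $(C/\eta)^{Cd}$ \citep[Theorem 2.6.4]{vanWel96}.

By affine invariance, we take $\mu=0$ and $A=I_d$, and we identify $X_i$ with $(S_i,Z_i)$ when convenient. Write $\bar f=f-P_0f$, let $\G$ be the $P_0$-Brownian bridge and, for $v\in\R^n$, let
$$
\G_v(f)=\sum_iv_i\{f(X_i)-\E f(X_i)\},\qquad M(v)=\sup_{f\in\HH}\sum_iv_i\bar f(X_i).
$$
The weights $c_i^k$ sum to zero, and the subsets of the sample cut out by $\HH$ are closed under complementation. Hence $V_{n,k}=M(c^k)$.

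Replicates correspond to the weights $w_i^k=\xi_ic^k_{\varpi(i)}$, where either $\xi\equiv1$ or the permutation $\varpi$ is the identity. Indeed, by Lemma~\ref{lem_emp}(i) below and $\vep_n=O(\sqrt{d/n})$, the multiplier version of $V_{n,k}$ is $M(w^k)+O_P(\sqrt{d/n})$, uniformly in $k$. We always condition on $(\xi,\varpi)$. Discarding an event of vanishing probability, we assume that
\begin{equation}
\label{typical}
\max_i|\xi_i|\le\log n,\qquad\max_k\Big|\sum_{i\le k}(\xi_i^2-1)\Big|\le\sqrt n\log n,\qquad\max_k\Big|\sum_{i>k^\star}w_i^k\Big|\le\log n .
\end{equation}
From now on, $(w^k)$ denotes either such a family or the original family $(c^k)$. A sequence of unit vectors $v\in\R^n$ is called \emph{regular} if $d\max_iv_i^2\to0$. For $s\in(0,1)$, the vector $w^{\ip{ns}}$ has norm $\sigma(s)+o(1)$ and is regular once normalized.

Under $H_0$ we use two more objects. For $\tau\in[0,1]$, the sample $X^\tau$ is obtained from $X=(X_1,\dots,X_n)$ by keeping each observation with probability $\tau$ and redrawing it otherwise, independently. For a bounded function $g$ with $\E g(S)^2=1$, we put $Y_v=\sum_iv_ig(S_i)Z_i$.

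The first lemma is a form of Lindeberg's method \citep[cf.][]{Cha05,CCK14}.

\begin{lem}
\label{lem_lind}
Let $U_1,\dots,U_n$ be independent centered random vectors in $\R^p$ with $\E\exp(U_{ij}^2/\omega_i^2)\le2$. Let $W$ be a centered normal vector whose covariances differ from those of $\sum_iU_i$ by at most $\delta$. If $0<\beta\le1/\max_i\omega_i$, then, for all $x\in\R^p$,
$$
\Big|\E\max_j\Big(x_j+\sum_iU_{ij}\Big)-\E\max_j(x_j+W_j)\Big|\le C\Big(\frac{\log p}\beta+\beta^2\sum_i\omega_i^3+\beta\delta\Big).
$$
\end{lem}

\begin{proof}
The function $F(x)=\beta^{-1}\log\sum_j\exp(\beta x_j)$ is within $\beta^{-1}\log p$ of the maximum. Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $\exp(\beta x_j)$. On $[0,1]$, the third derivative of $r\mapsto F(x+ry)$ is $\beta^2$ times a third central moment of $y$ under tilted weights. By Jensen's inequality, it is at most
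$$
8\beta^2\big\langle|y_j|^3\exp(\beta|y_j|)\big\rangle\big\langle\exp(\beta|y_j|)\big\rangle
$$
in absolute value. If $y$ is $U_i$, or a centered normal vector with the same covariance, this has mean at most $C\beta^2\omega_i^3$ by the Cauchy--Schwarz and Jensen inequalities. Replacing the $U_i$ one by one with normal vectors therefore changes the expectation of $F$ by at most $C\beta^2\sum_i\omega_i^3$. Since $\sum_{j,l}|\partial_{jl}F|\le2\beta$, Gaussian interpolation bounds the cost of then changing the covariance by $\beta\delta$.
\end{proof}

\begin{lem}
\label{lem_emp}
Let $\FF$ be a class of indicators of Vapnik--Chervonenkis dimension $O(d)$, and assume that $\vep_n\to0$.
\begin{enumerate}[(i)]
\item For all $v$, $\E\sup_\FF|\G_v|\le C|v|\sqrt d$. Any supremum of $\G_v$ or $|\G_v|$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/|v|^2)$.
\item For regular $v$, $\limsup_nd^{-1/2}\E\sup_{P_0|f-f'|\le\eta}|\G_v(f)-\G_v(f')|\le C\eta^{1/4}$.
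\item $\limsup_nd^{-1/2}\E\max_{|k-l|\le\eta n}\sup_\FF|\G_{w^k}-\G_{w^l}|\le C\eta^{1/4}$.
\item For regular $v$, $\sup_\FF\G_v=\E\sup_\FF\G+o_P(\sqrt d)$.
\item Assume $H_0$, and let $v,v'$ be regular with $v^\top v'\to\rho$. Consider either of the processes
$$
(a,a')\mapsto\G_v(f_{a,0})(X)+\G_{v'}(f_{a',0})(X^\tau),\qquad a\mapsto\G_v(f_{a,0})(X)+y\,a^\top Y_{v'}(X^\tau),
$$
with $y\in\R$ fixed, on a deterministic open index set. Up to $o_P(\sqrt d)$, its supremum is the expected supremum of the centered Gaussian process that has the same covariance, but with $\rho$ in place of $v^\top v'$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from symmetrization, Dudley's bound and bounded differences.

In (ii), symmetrization and Dudley's bound give $C\sqrt d\,(\E D)^{1/4}$, where $D$ is the supremum of $\sum_iv_i^2|f-f'|(X_i)$ over the pairs concerned. Applying (i) to symmetric differences and to the weights $v_i^2$ gives $\E D\le\eta+O(\vep_n)+C\sqrt d\max_i|v_i|=\eta+o(1)$.

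For (iii), cut the range of $k$ into blocks of length $\eta n$. By (i), \eqref{typical} and Doob's inequality, the largest increment within a block has $L^4$ norm at most $C\sqrt{\eta d}$ for large $n$. There are $O(1/\eta)$ blocks.

For (iv) and (v), pass to a net of cardinality $\exp(C_\eta d)$. Divided by $\sqrt d$, the error vanishes as $n\to\infty$ and then $\eta\to0$. This follows from (ii), from $\E|Y_{v'}|\le\sqrt d$, and from Dudley's bound on the Gaussian side. Lemma~\ref{lem_lind} with $\beta=B\sqrt d$ and $\delta=o(1)$ gives the further error $\{C_\eta/B+o(1)\}\sqrt d$, and $B$ is arbitrary. The expectations thus agree up to $o(\sqrt d)$.

It remains to see that the variances are $o(d)$. Bounded differences suffice except for the process containing $Y_{v'}$. For that one, the one-sided Efron--Stein inequality gives the bound $C+C\,\E\|\sum_iv_i'^2Z_iZ_i^\top\|$. The Frobenius norm of this matrix has mean $O(\sqrt d)$.
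\end{proof}

\subsection{The arcsine process}

\begin{lem}
\label{lem_parisi}
Let $\nu(x)=\sum_{p\ge0}\nu_px^p$, with $\nu_p\ge0$ and $\nu(1)-\nu(x)\le C\sqrt{1-x}$ on $[-1,1]$. Let $H_\nu$ be the centered Gaussian process on $\Smc_d$ with covariance $\nu(a^\top a')$. Then
$$
d^{-1/2}\E\max H_\nu\to\PP(\nu)=\inf_\psi\frac12\left\{\nu'(0)\psi(0)+\int_0^1\left(\nu''\psi+\frac1\psi\right)\dd q\right\},
$$
where $\psi:[0,1)\to(0,\infty)$ ranges over concave nonincreasing functions.
\end{lem}

\begin{proof}
For polynomial $\nu$, this is Theorem~1 of \citet{CheSen17}, whose variables $(L,\alpha)$ correspond to $\psi(q)=L-\int_0^q\alpha$. Their linear term is deterministic, of strength $\sqrt{\nu_1}$. Ours is $\sqrt{\nu_1}\,z^\top a$ with $z$ standard normal, which amounts to the same by rotation invariance and $|z|/\sqrt d\to1$. Their restriction $\psi(1-)>0$ is removed by adding a small constant to $\psi$.

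In general, assume that $\nu$ is not constant, and let $\nu^{[P]}$ be its truncation at degree $P$. The squared canonical metric of the omitted part is at most $C\min(\sum_{p>P}\nu_p,|a-a'|)$. By Dudley's bound, its expected maximum divided by $\sqrt d$ vanishes as $P\to\infty$, uniformly in $d$.

It remains to show that $\PP(\nu^{[P]})\to\PP(\nu)$. Clearly $\PP(\nu^{[P]})\le\PP(\nu)$. The minimizers $\psi_P$ are uniformly bounded, because $\psi_P(q)\ge(1-q)\psi_P(0)$ and the values $\PP(\nu^{[P]})$ are bounded. A subsequence converges pointwise, and Fatou's lemma gives $\liminf_P\PP(\nu^{[P]})\ge\PP(\nu)$.
\end{proof}

If $a^\top a'=q$, then $\cov\{\G(f_{a,b}),\G(f_{a',b})\}=\nu_b(q)$, where $\nu_b$ has the derivative given in~\eqref{Lmb}. Hermite expansion given $S$ shows that $\nu_b$ has nonnegative Taylor coefficients. On the slice $\{a^\top e=m\}$, write $q=m^2+(1-m^2)x$, where $x$ is the inner product of the normalized projections on $e^\perp$. Lemma~\ref{lem_parisi} and this change of variables give
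\begin{equation}
\label{slice}
d^{-1/2}\,\E\max_{a^\top e=m}\G(f_{a,b})\to L(m,b).
\end{equation}
Since $1-q=(1-m^2)(1-x)$ and $1+q\ge1+x$, we have $(1-m^2)\nu_b'(q)\le r(m,b)^2\nu_0'(x)$, where
$$
r(m,b)^2=\sqrt{1-m^2}\;\E\exp\{-b^2/(2S^2)\}.
$$
By the Sudakov--Fernique inequality, for every $d$ and some $c>0$,
\begin{equation}
\label{SF}
\E\max_{a^\top e=m}\G(f_{a,b})\le r(m,b)\,\E\max_{a^\top e=0}\G(f_{a,0}),\qquad r(m,b)\le1-c\min(1,m^2+b^2).
\end{equation}

The process $H(a)=\sqrt{2\pi}\,\G(f_{a,0})$ has covariance $\zeta(a^\top a')$, where $\zeta=\arcsin$. Put
$$
q_0=1/\sqrt2,\qquad\psi_*(q)=\zeta''(q\vee q_0)^{-1/2},\qquad\Theta=1+\int_{q_0}^1\sqrt{\zeta''}\,\dd q .
$$
Note that $\zeta'(q_0)=\sqrt2$ and $\zeta''(q_0)=2$. The substitution $x^4=q^{-2}-1$ gives $\Theta=1+2\int_0^1(1+x^4)^{-1}\dd x\approx2.734$. The next lemma therefore yields the stated value of $L_*=\Theta/\sqrt{2\pi}$.

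\begin{lem}
\label{lem_theta}
We have $\PP(\zeta)=\Theta$, and the infimum is attained at $\psi_*$. For $y\ge-1$, the function $\nu(x)=\zeta(x)+yx$ satisfies $\PP(\nu)\le\Theta+y/\sqrt8$.
\end{lem}

\begin{proof}
On $(q_0,1)$, the function $\psi_*(q)=q^{-1/2}(1-q^2)^{3/4}$ is decreasing and
$$
\psi_*''/\psi_*=\tfrac34\{q^{-2}-q^2(1-q^2)^{-2}\}\le0 .
$$
Thus $\psi_*$ is admissible, and inserting it gives both upper bounds. Now let $\psi$ be admissible. On $(q_0,1)$ we have $\zeta''\psi+1/\psi\ge2\sqrt{\zeta''}$. On $[0,q_0]$, use $1/\psi\ge2\sqrt2-2\psi$ and integrate by parts:
$$
\psi(0)+\int_0^{q_0}\Big(\zeta''\psi+\frac1\psi\Big)\dd q\ge2-\int_0^{q_0}\{\zeta'(q)-2q\}\,\dd\psi(q)\ge2 .
$$
The last step holds because $\zeta'(q)\ge2q$ and $\psi$ is nonincreasing.
\end{proof}

Let $\mathcal A_\delta(H)=\{a\in\Smc_d:H(a)>(\Theta-\delta)\sqrt d\}$, and let
$$
u_\tau=\sin\left(\tfrac12\arcsin\tau\right)=\tfrac12\left(\sqrt{1+\tau}-\sqrt{1-\tau}\right).
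$$
This is the only solution of $\tau\zeta'(u)=2u$ in $[-q_0,q_0]$. The next lemma is the main step.

\begin{lem}
\label{lem_chaos}
There is $\tau_0>0$ with the following property. Let $|\tau|\le\tau_0$, and let $H'$ be a copy of $H$, jointly Gaussian with it, such that $\cov\{H(a),H'(a')\}=\tau\zeta(a^\top a')$. For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one,
$$
|a^\top a'-u_\tau|\le\eta\qquad\mbox{for all }a\in\mathcal A_\delta(H),\ a'\in\mathcal A_\delta(H').
$$
\end{lem}

\begin{proof}
As $H$ is odd, we may take $\tau\ge0$. Extend $H$ to the unit ball by the same covariance formula. Let $H_0,H_1,\dots$ be independent copies and put $H^j=\sqrt\tau H_0+\sqrt{1-\tau}H_j$. Call an event \emph{likely} if its probability is at least $1-\exp(-cd)$ for some $c>0$ and all large $d$. For $u\in[0,1)$ and $|x|<1$, define
\begin{gather*}
J(u)=\Theta-\frac12\left\{(1-\tau)\zeta'(u)\psi_*(u)+\int_u^1\Big(\zeta''\psi_*+\frac1{\psi_*}\Big)\dd q\right\},\\
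\Psi(x)=\sqrt{\tau/d}\,H_0(x)-J(|x|^2).
\end{gather*}
For $u\le q_0$, one finds $J(u)=\{\tau\zeta'(u)+2u\}/\sqrt8$. For $u\ge q_0$, we have $\zeta'\psi_*\le1$, so $J(u)\ge1/2$.

\medskip\noindent\emph{Step 1: near-maximizers of $\Psi$ on the ball $\mathcal B=\{|x|^2\le q_0\}$.}
Write $H_0=\sum_p\sqrt{\zeta_p}\,F_p$, where the $\zeta_p$ are the Taylor coefficients of $\zeta$ and $F_p$ is a homogeneous polynomial of odd degree $p$ with covariance $(x^\top x')^p$. By the Sudakov--Fernique inequality, $\E\max_{\Smc_d}|F_p|\le\sqrt{pd}$. By Banach's theorem, $\max_{\Smc_d}|F_p|$ is also the norm of the associated symmetric multilinear form. Summing over $p$, it is likely that the gradient and the Hessian of $H_0$ have norm at most $C_0\sqrt d$ on $\mathcal B$, for an absolute constant $C_0$.

The Hessian of $x\mapsto J(|x|^2)$ is at least $\sqrt2I_d$ on $\mathcal B$. Choose $\tau_0\le1/100$ with $C_0\sqrt{\tau_0}\le\sqrt2-1$. It is then likely that $\nabla^2\Psi\le-I_d$ on $\mathcal B$.

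For $|q|\le u$ we have $\zeta(u)-\zeta(q)\le\zeta'(u)(u-q)$, so $\E\max_{|x|^2=u}H_0\le\sqrt{du\zeta'(u)}$. Using a finite grid of radii and the gradient bound, it is likely, for any $\vartheta>0$, that
$$
\Psi(x)\le\vartheta-\frac1{\sqrt8}\left\{\sqrt{\tau\zeta'(|x|^2)}-\sqrt2\,|x|\right\}^2\qquad\mbox{on }\mathcal B .
$$
If $\Psi\ge-\vartheta$ at $x,x'\in\mathcal B$, this forces $|x|^2$ to be close to $u_\tau$. Concavity at the midpoint gives $|x-x'|^2\le16\vartheta$. We can thus fix $\vartheta\in(0,1/10)$ such that it is likely that
\begin{equation}
\label{step1}
|x^\top x'-u_\tau|\le\eta/4\qquad\mbox{whenever }x,x'\in\mathcal B\mbox{ and }\Psi(x),\Psi(x')\ge-\vartheta .
\end{equation}

\noindent\emph{Step 2: equiangular families.}
We claim that there are $k$, $\delta_0>0$ and $\delta_1>0$ for which the following is likely. If $a_j\in\mathcal A_{\delta_0}(H^j)$ for $j\le k$, and all products $a_j^\top a_l$, $j\ne l$, are within $\delta_1$ of one number in $[0,1]$, then $k^{-1}\sum_ja_j$ is within $\eta/16$ of some $x\in\mathcal B$ with $\Psi(x)\ge-\vartheta$.

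Call $(a_1,\dots,a_k)$ a \emph{frame with apex $x$} if $a_j=x+\sqrt{1-u}\,y_j$, where $u=|x|^2$ and the $y_j$ are orthonormal and orthogonal to $x$. Fix $\varrho\in(0,\eta/32)$ such that it is likely that $|H(a)-H(a')|\le\vartheta\sqrt d/4$ for all $a,a'\in\Smc_d$ with $|a-a'|\le\varrho$. Take a finite grid of values of $u$ in $(0,1)$ and a net of directions. They give a set $\XX$ of at most $C_\varrho^d$ points, not depending on $k$, such that every frame is within $\varrho/2$, vector by vector, of a frame with apex in $\XX$. Indeed, it suffices to adjust $u$ and apply a small rotation.

For $x\in\XX$, let $\Xi(x)$ be the maximum, over frames with apex $x$, of
$$
\frac1k\sum_{j=1}^k\left\{H^j(a_j)-\sqrt\tau H_0(x)\right\}.
$$
Since $a_j^\top a_l=a_j^\top x=u$ for $j\neq l$, the summands are uncorrelated, and their average has variance at most $\pi/(2k)$. This is the observation of \citet{Sub24}. For $k$ large, concentration beats the cardinality of $\XX$, so it is likely that $\Xi\le\E\Xi+\vartheta\sqrt d/4$ on $\XX$.

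To bound $\E\Xi(x)$, write the $j$th summand as
$$
K_j(y_j)+\sqrt{1-\tau}\,H_j(x)+\sqrt{\tau(1-u)}\,\nabla H_0(x)^\top y_j .
$$
The process $K_j$ so defined on the unit sphere of $x^\perp$ has covariance $\nu(y^\top y')$, where
$$
\nu(z)=\zeta\{u+(1-u)z\}-\zeta(u)-\tau(1-u)\zeta'(u)z .
$$
Lemma~\ref{lem_parisi}, with the test function $\psi(z)=\psi_*\{u+(1-u)z\}/(1-u)$, gives $\E\max K_j\le\{\Theta-J(u)+o(1)\}\sqrt d$. The second term is centered and does not depend on the frame. The third contributes at most $\sqrt{d/k}$, because $|k^{-1}\sum_jy_j|=k^{-1/2}$, the coordinates of $\nabla H_0(x)$ in $x^\perp$ have variance $\zeta'(u)$, and $(1-u)\zeta'(u)\le1$. We can therefore fix $k\ge(32/\eta)^2$ such that it is likely that
$$
\Xi(x)\le\{\Theta-J(|x|^2)+\vartheta/2\}\sqrt d\qquad\mbox{for all }x\in\XX .
$$

When $d>k$, any $k$ unit vectors with a common product in $[0,1]$ form a frame. By continuity of the square root of the Gram matrix, there is thus $\delta_1>0$, not depending on $d$, such that the vectors in the claim are within $\varrho/2$ of a frame. They are then within $\varrho$ of a frame with apex $x\in\XX$, and their average is within $\varrho+k^{-1/2}\le\eta/16$ of $x$.

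Take $\delta_0=\vartheta/4$. At the $j$th vector of this frame, $H^j\ge(\Theta-\vartheta/2)\sqrt d$, and the bound on $\Xi$ gives $\Psi(x)\ge-\vartheta$. Finally, it is likely that $H_0\le3\sqrt d$ on $\XX$, by Sudakov--Fernique comparison with the unit sphere. If $|x|^2>q_0$, we would get $\Psi(x)\le3/10-1/2<-\vartheta$. Hence $x\in\mathcal B$, and the claim is proved.

\medskip\noindent\emph{Step 3: arbitrary families.}
By Ramsey's theorem, there is $R$ such that any $R$ unit vectors contain $k$ whose products are within $\delta_1$ of one number. That number can be taken in $[0,1]$, since the average product among $l$ unit vectors is at least $-1/(l-1)$. Apply Step~2 to all $k$-subsets of $\{1,\dots,2R\}$ and use~\eqref{step1}. For some $c_0>0$, the following then has probability at least $1-\exp(-c_0d)$ for large $d$:
\begin{quote}
$(*)$ For any $a_j\in\mathcal A_{\delta_0}(H^j)$, $j\le2R$, the $R^2$ products $a_j^\top a_l$ with $j\le R<l$ are neither all above $u_\tau+\eta/2$ nor all below $u_\tau-\eta/2$.
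\end{quote}
Indeed, the average of $k^2$ of them is within $\eta/8+\eta/4$ of $u_\tau$.

\medskip\noindent\emph{Step 4: a single pair.}
Let $\delta\le\delta_0$ and let $z$ be an independent standard normal vector. By Lemma~\ref{lem_theta} and concentration,
$$
\E_z\max_a\{H(a)+\sqrt\delta\,z^\top a\}\le\{\Theta+\delta/\sqrt8+o_P(1)\}\sqrt d .
$$
Hence $\E_z\sup_{a\in\mathcal A_\delta(H)}z^\top a\le2\sqrt{\delta d}$ with probability tending to one. By Sudakov's minoration, $\mathcal A_\delta(H)$ then contains an $\eta/8$-net of at most $\exp(C\delta d/\eta^2)$ points. The net can be chosen measurably, by a greedy search through a countable dense set. Draw $a_j$ uniformly from the net of $H^j$, independently for each $j$, and leave it undefined if the net is empty.

Suppose that the conclusion fails for this $\delta$. Then, along a subsequence, one of the events $\{a_1^\top a_{R+1}>u_\tau+\eta/2\}$ and $\{a_1^\top a_{R+1}<u_\tau-\eta/2\}$ has probability $p\ge\exp(-3C\delta d/\eta^2)$. The $a_j$ are i.i.d.\ given $H_0$. Apply Jensen's inequality once for each of the two groups of indices and once for $H_0$. It shows that the same event occurs for all $R^2$ pairs simultaneously with probability at least $p^{R^2}$. Since $R$ and $c_0$ do not depend on $\delta$, this contradicts $(*)$ for small $\delta$.
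\end{proof}

\subsection{Proof of Theorem~\ref{thm_local}}

Three more lemmas are needed. Until the proof of the theorem itself, all probabilities are computed under $H_0$.

For every $\eta>0$, each half-space is within $\eta$ in $L^1(P_0)$ of one whose pair $(m,b)$ lies in a finite grid not depending on $d$. Lemma~\ref{lem_emp}, \eqref{slice} and~\eqref{SF} therefore give $d^{-1/2}M(v)\p L_*$ for regular $v$, and
\begin{equation}
\label{uniform}
\max_k\left|d^{-1/2}M(w^k)-\sigma(k/n)L_*\right|\p0 .
\end{equation}
Call a half-space $\hat f=f_{\hat a,\hat b}$, computed from $X$, \emph{nearly optimal for $v$} if $d^{-1/2}\G_v(\hat f)\p L_*$. By~\eqref{SF}, this forces $\hat b\p0$. By Lemma~\ref{lem_emp}(ii), $f_{\hat a,0}$ is then nearly optimal as well.

\begin{lem}
\label{lem_overlap}
Let $v,v'$ be regular with $v^\top v'\to\rho$, and let $\hat f,\hat f'$ be nearly optimal for $v,v'$. For every $\tau\in[0,1)$,
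$$
\hat a(X)^\top\hat a'(X^\tau)\p u_{\rho\tau}\qquad\mbox{and}\qquad d^{-1/2}\,\hat a(X)^\top Y_{v'}(X^\tau)\p\rho\tau\,\E g(S)/\sqrt2 .
$$
\end{lem}

\begin{proof}
Let first $\tau\le\tau_0$, and let $H,H'$ have correlation $\rho\tau$. By Lemma~\ref{lem_chaos} and concentration, the expected supremum of $H(a)+H'(a')$ over $\{|a^\top a'-u_{\rho\tau}|>\eta\}$ is eventually at most $(2\Theta-\delta/2)\sqrt d$. By Lemma~\ref{lem_emp}(v), the pair $(\hat a(X),\hat a'(X^\tau))$ avoids this set with probability tending to one. This proves the first claim for $\tau\le\tau_0$.

For $j=1,2$, let $F_I$ and $F_I'$, $I\subset\{1,\dots,n\}$, be the Hoeffding components of the unit tensors $\hat a^{\otimes j}$ and $(\hat a')^{\otimes j}$. Then
$$
\E\{\hat a(X)^\top\hat a'(X^\tau)\}^j=\sum_I\tau^{|I|}\,\E\langle F_I,F_I'\rangle .
$$
These polynomials in $\tau$ are bounded by one on the complex unit disc, by the Cauchy--Schwarz inequality. On $[0,\tau_0]$ they converge to $u_{\rho\tau}^j$, which is analytic in the disc. By Vitali's theorem, they converge to it for all $\tau\in[0,1)$. The convergence of these two moments proves the first claim.

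Let $c=\rho\tau\,\E g(S)$. The process $a\mapsto\sqrt{2\pi}\,\G_v(f_{a,0})(X)+y\,a^\top Y_{v'}(X^\tau)$ has limiting covariance $\zeta(q)+(2yc+y^2)q$. Evaluate it at $\hat a$ and use Lemmas~\ref{lem_emp}(v) and~\ref{lem_theta} to obtain
$$
y\,d^{-1/2}\hat a^\top Y_{v'}(X^\tau)\le(2yc+y^2)/\sqrt8+o_P(1).
$$
Letting $y\to0$ from both sides gives the second claim.
\end{proof}

\begin{lem}
\label{lem_clt}
Let $v^0,\dots,v^p$ be regular with $(v^j)^\top v^l\to\rho_{jl}$. Put $M_j=M(v^j)$ for $j\ge1$, and $Q=(|Y_{v^0}|^2-d)/\sqrt{2d}$. Then $(Q,M_1-\E M_1,\dots,M_p-\E M_p)$ converges weakly to a centered normal vector with covariances
$$
\Sigma_{00}=1,\qquad\Sigma_{j0}=\frac{\rho_{j0}^2\{\E g(S)\}^2}{\sqrt{8\pi}},\qquad\Sigma_{jl}=\frac{\kappa(\rho_{jl})}{8\pi}\qquad(j,l\ge1).
$$
If $v^j$ is the normalized vector $w^{\ip{n/2}}$ of a family $(w^k)$, then $M_j$ may be replaced by $2\max_kM(w^k)$.
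\end{lem}

\begin{proof}
Given the $S_i$, the vector $Y=Y_{v^0}$ is centered normal with covariance $\iota_nI_d$, where
$$
\iota_n=\sum_i(v_i^0)^2g(S_i)^2=1+o_P(d^{-1/2}).
$$
Hence $Q\leadsto N(0,1)$.

We next linearize the statistics. A superscript $(i)$ means that the $i$th term is deleted from all sums. Let $\hat f_{ji}$ be a function of $(X_l)_{l\ne i}$ that attains $M_j^{(i)}$ up to $n^{-2}$. Along any sequence $i=i_n$, it is nearly optimal for $v^j$. Write
\begin{equation}
\label{linear}
M_j=M_j^{(i)}+v_i^j\{\hat f_{ji}(X_i)-P_0\hat f_{ji}\}+R_{ji}.
\end{equation}
Then $-n^{-2}\le R_{ji}\le2|v_i^j|$. The middle term is centered, and $\sum_iM_j^{(i)}\ge(n-1)M_j$ by subadditivity of the supremum. Thus $\sum_i\E R_{ji}\le\E M_j\le C\sqrt d$, and
$$
\sum_i\E R_{ji}^2\le C\sqrt d\max_i|v_i^j|+o(1)\to0 .
$$

For $\max_kM(w^k)$, argue in the same way with a near-maximizing pair $(\hat k_i,\hat f_i)$. By~\eqref{uniform} and Lemma~\ref{lem_emp}(iii), $\hat k_i/n\p1/2$ and $\hat f_i$ is nearly optimal for $v^j$, uniformly in $i$. The explicit form of the weights and~\eqref{typical} give $\sum_i\E(2w_i^{\hat k_i}-v_i^j)^2\to0$. So~\eqref{linear} holds for $2\max_kM(w^k)$ too, again with $\sum_i\E R_{ji}^2\to0$.

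Likewise, $Q-Q^{(i)}=\sqrt{2/d}\,v_i^0g(S_i)Z_i^\top Y^{(i)}$ plus remainders whose second moments sum to $O\{d\sum_i(v_i^0)^4\}=o(1)$.

For $y\in\R^{p+1}$, let $F=\exp[\ii\{y_0Q+\sum_{l\ge1}y_l(M_l-\E M_l)\}]$ and
$$
U_i=y_0\sqrt{2/d}\,v_i^0g(S_i)Z_i^\top Y^{(i)}+\sum_{l\ge1}y_lv_i^l\{\hat f_{li}(X_i)-P_0\hat f_{li}\}.
$$
Let $D_i$ be the operator that subtracts the conditional mean given $(X_l)_{l\ne i}$. Since $\sum_i\E U_i^2=O(1)$ and $\sum_i\E U_i^4\to0$, we have
$$
\sum_i\E\big|D_iF-\ii F^{(i)}U_i\big|^2\to0 .
$$
Differentiating $\tau\mapsto\E\{M_j(X)F(X^\tau)\}$ gives
$$
\E\{(M_j-\E M_j)F\}=\int_0^1\sum_i\E\left\{D_iM_j(X)\,D_iF(X^{\tau,i})\right\}\dd\tau,
$$
where $X^{\tau,i}$ is $X^\tau$ with its $i$th entry set equal to $X_i$. Insert the linearizations and integrate over $X_i$. Up to errors whose sum is $o(1)$, the $i$th term is the expectation of $\ii F^{(i)}(X^\tau)$ times
\begin{multline*}
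y_0v_i^jv_i^0\sqrt{2/d}\;\E_S\{g(S)\varphi(\hat b_{ji}/S)\}\,\hat a_{ji}(X)^\top Y^{(i)}(X^\tau)\\
+\sum_{l\ge1}y_lv_i^jv_i^l\,\cov_{P_0}\{\hat f_{ji}(X),\hat f_{li}(X^\tau)\}.
\end{multline*}
By Lemma~\ref{lem_overlap}, the coefficient of $y_0v_i^jv_i^0$ tends to $\rho_{j0}\tau\{\E g(S)\}^2/\sqrt{2\pi}$. The coefficient of $y_lv_i^jv_i^l$ tends to $\zeta(u_{\rho_{jl}\tau})/(2\pi)=\arcsin(\rho_{jl}\tau)/(4\pi)$. These coefficients are bounded in $L^2$, and the limits hold along every sequence $i_n$. They therefore hold in $L^1$, uniformly in $i$. Also, $\E F^{(i)}=\E F+o(1)$ uniformly in $i$. Summing over $i$ and integrating over $\tau$, we obtain
$$
\partial_{y_j}\E F=-(\Sigma y)_j\,\E F+o(1),\qquad j\ge1,
$$
with an error that is locally bounded in $y$. Integrate the derivative of $\exp(y^\top\Sigma y/2)\,\E F$ along the segment from $(y_0,0,\dots,0)$ to $y$. As $Q\leadsto N(0,1)$, this gives $\E F\to\exp(-y^\top\Sigma y/2)$.
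\end{proof}

The last lemma uses the classical device of mixing over directions \citep[see][]{IngSus03}. Let $\Lambda_n$ be the likelihood ratio of the $(S_i,Z_i)$ under~\eqref{alt}, averaged uniformly over $e\in\Smc_d$. Put
$$
h^{[1]}(S)=\E\{Nh(S,N)\mid S\},\qquad\mathcal I=\E h^{[1]}(S)^2,\qquad\theta=\lambda\mathcal I/t .
$$
Let $\Lambda_n^g$ be the corresponding average for the alternative in which $Z_i$ is shifted by $\vep_n\sqrt{\mathcal I}\,g(S_i)e$ for $i>k^\star$. Define $Q$ with $v_i^0=\1(i>k^\star)/\sqrt{n-k^\star}$.

\begin{lem}
\label{lem_lr}
Assume that $\lambda_n/\sqrt{2d}\to\lambda$. Then $\E\Lambda_n^2\to\exp(\theta^2)$. If $\mathcal I>0$, then $\Lambda_n^g=\exp(\theta Q-\theta^2/2)+o_P(1)$ and
$$
\E(\Lambda_n-\Lambda_n^g)^2\to2\exp(\theta^2)-2\exp\left[\theta^2\{\E g(S)h^{[1]}(S)\}^2/\mathcal I\right].
$$
\end{lem}

\begin{proof}
Consider two alternatives of the form~\eqref{alt}, given by $h_n$ and $\tilde h_n$. Let $h_n^{[p]}(S)$ and $\tilde h_n^{[p]}(S)$ be their normalized Hermite coefficients given $S$. With $q$ the inner product of two independent uniform directions,
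$$
\E\Lambda_n\tilde\Lambda_n=\E_q\Big\{1+\vep_n^2\sum_{p\ge1}q^p\,\E h_n^{[p]}\tilde h_n^{[p]}\Big\}^{n-k^\star}.
$$
The sum over $p$ is $q\{\E h^{[1]}\tilde h^{[1]}+o(1)\}+O(q^2)$. Moreover, $(n-k^\star)\vep_n^2/\sqrt{2d}\to\lambda/t$, and $\sqrt d\,q$ is uniformly sub-Gaussian and asymptotically standard normal. The limit is therefore $\exp\{(\lambda/t)^2(\E h^{[1]}\tilde h^{[1]})^2\}$. The alternative behind $\Lambda_n^g$ has $\tilde h^{[1]}=\sqrt{\mathcal I}g$, so both statements about second moments follow.

Next, $\Lambda_n^g$ averages over shifts $v_i^0g(S_i)x$, where $x$ is uniform on the sphere of squared radius $\varsigma d$ and $\varsigma=(n-k^\star)\vep_n^2\mathcal I/d=\{\theta+o(1)\}\sqrt{2/d}$. Taking $x\sim N(0,\varsigma I_d)$ instead changes the radius by $O_P(\sqrt\varsigma)=o_P(1)$. It thus changes the likelihood ratio by $o(1)$ in $L^1$. The new ratio is
$$
(1+\varsigma\iota_n)^{-d/2}\exp\left\{\frac{\varsigma|Y|^2}{2(1+\varsigma\iota_n)}\right\}.
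$$
As $\iota_n=1+o_P(d^{-1/2})$, its logarithm is $\theta Q-\theta^2/2+o_P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_local}.]
Under $H_0$, Lemma~\ref{lem_clt} gives the limits of the $V_{n,\ip{ns}}$ and of $V_{n,\vee}$, jointly with $Q$. The $V_{n,k}$ have uniformly bounded variances. Hence the centered $V_{n,+}$ is within $Cp^{-1/2}$ in $L^2$ of the average of the centered $V_{n,\ip{ns}}$ over $p$ independent uniform points $s$. This gives its limit too, jointly with $Q$.

The statistics are rotation invariant, so their law under~\eqref{alt} does not depend on $e$. It is therefore also their law under the mixture with likelihood ratio $\Lambda_n$. If $\mathcal I=0$, then $\ell=0$ and $\Lambda_n\to1$ in $L^2$, which ends the proof.

Otherwise, note that the squared inner product of $v^0$ with the normalized $c^{\ip{ns}}$ tends to $t\rho(s,t)^2$. By Lemma~\ref{lem_lr} and Le Cam's third lemma, the likelihood ratio $\Lambda_n^g$ shifts the limit at $s$ by
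$$
\theta\,\sigma(s)\,\frac{t\rho(s,t)^2\{\E g(S)\}^2}{\sqrt{8\pi}}=\frac{\sigma(s)}{\sqrt{8\pi}}\,\lambda\,\mathcal I\{\E g(S)\}^2\rho(s,t)^2 .
$$
Now let $g\to h^{[1]}/\sqrt{\mathcal I}$ in $L^2$. Then $\mathcal I\{\E g(S)\}^2\to\ell^2$ and $\limsup_n\E_0|\Lambda_n-\Lambda_n^g|\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_threshold}}

Define $\Delta_n$ like $\Delta$, with $h_n$ in place of $h$, so that $\Delta_n\to\Delta$ uniformly. For $f=f_{a,b}$ and $m=a^\top e$, the mean of $\sum_iw_i^k\bar f(X_i)$ is
$$
\delta_n(k,f)=\vep_n\Delta_n(m,b)\sum_{i>k^\star}w_i^k .
$$
For the original weights, this equals $-\sigma(k/n)\rho(k/n,k^\star/n)\sqrt{\lambda_n}\,\Delta_n(m,b)$. For replicates, it is $O(\vep_n\log n)$ by~\eqref{typical}.

Let $\HH^\circ=\{f_{a,b}:a^\top e=0\}$, and let $\B$ be the centered Gaussian process with covariance $(s\wedge s'-ss')\cov_{P_0}(f,f')$. We first sharpen the Gaussian comparison.

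\begin{lem}
\label{lem_second}
Assume that $d^5=O(n)$ and $\lambda_n=O(d)$, and let $\FF$ be $\HH$ or $\HH^\circ$. Uniformly over sets $\KK$ of indices and over the families $(w^k)$,
$$
\E\max_{k\in\KK}\sup_{f\in\FF}\sum_iw_i^k\bar f(X_i)=\E\max_{k\in\KK}\sup_{f\in\FF}\{\B(k/n,f)+\delta_n(k,f)\}+o(1).
$$
\end{lem}

\begin{proof}
Take a $1/n$-net of $\FF$ in $L^1(P_0+P_1)$ with at most $n^{Cd}$ elements. Let $K$ be the largest number of observations at which two members of $\FF$ at distance at most $1/n$ differ. Symmetrization and Sauer's lemma give $\E K\le1+C(d\log n\cdot\E K)^{1/2}$, so $\E K\le Cd\log n$. Passing to the net thus changes the left side by $O(d\log^2n/\sqrt n)$. It changes the right side by $o(1)$, by Dudley's bound.

Now use Lemma~\ref{lem_lind} with $\log p\le Cd\log n$, $\omega_i=C|\xi_i|/\sqrt n$, $\delta=O(\vep_n+n^{-1/2}\log n)=O(n^{-2/5})$ and $\beta=n^{0.22}$. All three error terms vanish.
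\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_threshold}~(i).]
Expand $h_n$ and the indicator in Hermite polynomials, given $S$. The term of degree $p$ carries the factor $m^p$. The terms of degrees $0$ and $1$ vanish by assumption, and the second coefficient of $\1(\cdot>b/S)$ is $(b/S)\varphi(b/S)/\sqrt2$. By the Cauchy--Schwarz inequality and $\E S^{-2}<\infty$,
\begin{equation}
\label{cubic}
|\Delta_n(m,b)|\le C\min\{1,\,m^2(|m|+|b|)\}.
\end{equation}
Together with~\eqref{SF}, this gives $\gamma_*>0$.

The mean $\delta_n(k,\cdot)$ is constant on each slice with fixed $(m,b)$. By Lemma~\ref{lem_emp}(iv) and~\eqref{slice}, the supremum of $d^{-1/2}\D_n(\ip{ns}/n,\cdot)$ over the slice tends in probability to
$$
\sigma(s)\{L(m,b)-\gamma\rho(s,t)\Delta(m,b)\}.
$$
The values of $\Delta_n$ at $f$ and $f'$ differ by at most $C(P_0|f-f'|)^{1/2}$. Hence Lemma~\ref{lem_emp}(ii) and (iii) reduce the claim to a finite grid of triples $(s,m,b)$. The absolute value in the statement appears because $L$ is even and $\Delta$ is odd under $(m,b)\mapsto(-m,-b)$.
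\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_threshold}~(ii).]
Let $V_n^\circ\le V_n$ be the statistic computed from $\HH^\circ$. It depends only on the $S_i$ and on the projections of the $Z_i$ on $e^\perp$, whose joint law is not affected by the change. It therefore has the null law in dimension $d-1$. We show that
\begin{equation}
\label{drop}
\E(V_n-V_n^\circ)\to0 .
\end{equation}
As this includes the case of $H_0$, the claim will follow from Theorem~\ref{thm_local} with $\lambda=0$.

By Lemma~\ref{lem_second}, it suffices to prove~\eqref{drop} for the Gaussian process $\B+\delta_n$. We treat $V_{n,\vee}$, and assume that $\gamma<\gamma'<\gamma_\vee$. The definition of $\gamma_\vee$ and~\eqref{SF} give
$$
\sigma(s)\{L(m,b)+\gamma\rho(s,t)|\Delta(m,b)|\}\le\frac{L_*}2\left\{\frac\gamma{\gamma'}+\Big(1-\frac\gamma{\gamma'}\Big)r(m,b)\right\}.
$$
Fix a small $\eta>0$. By a finite grid, \eqref{slice} and concentration, the maximum is attained where $m^2+b^2\le\eta$, except on an event of exponentially small probability.

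Let $\mu_d=\E\max_{a^\top e=0}\G(f_{a,0})\sim L_*\sqrt d$. In the region just found, take a grid of triples $(s,m,b)$ of mesh $d^{-4}$. The oscillation of $\B$ at that scale is negligible by Dudley's bound. Use~\eqref{SF}, \eqref{cubic} and concentration at each grid point. With probability $1-O(d^{-2})$, the maximum of $\B+\delta_n$ over every slice in the region is at most
$$
\tfrac12\mu_d\{1-c(m^2+b^2)\}+C\sqrt d\,(m^2+b^2)^{3/2}+C\sqrt{\log d},
$$
while the overall maximum is at least $\mu_d/2-C\sqrt{\log d}$. If $\eta$ is small enough, the maximum is therefore attained in the set
$$
\mathcal R=\left\{m^2+b^2\le C\sqrt{(\log d)/d}\right\}.
$$
On $\mathcal R$ we have $|\delta_n|\le Cd^{-1/4}(\log d)^{3/4}$. The maxima have $L^2$ norm $O(\sqrt d)$, so the exceptional event contributes $o(1)$. Hence
$$
\E\max(\B+\delta_n)\le\E\max_{\mathcal R}\B+o(1).
$$

For $f=f_{a,b}$ with $a=me+\sqrt{1-m^2}\,a^\circ$ and $a^\circ\perp e$, put $f^\circ=f_{a^\circ,b}$. It has the same variance as $f$. For $f,f'$ in $\mathcal R$,
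$$
\cov_{P_0}(f,f')\ge\cov_{P_0}(f^\circ,f'^\circ)-C|m-m'| .
$$
Indeed, replacing $m'$ by $m$ alters $f'$ on a set of probability at most $C|m-m'|$. After that replacement, $a^\top a'\ge(a^\circ)^\top a'^\circ$, and the covariance increases with the inner product. The Sudakov--Fernique inequality now compares $\B(s,f)$ with $\B(s,f^\circ)+CW(m)$, where $W$ is an independent two-sided Brownian motion. Since $m\to0$ uniformly on $\mathcal R$, we get $\E\max_{\mathcal R}\B\le\E\max_{\HH^\circ}\B+o(1)$. This proves~\eqref{drop} for $V_{n,\vee}$.

For a single $k$ and $\gamma<\gamma_*$, divide the process by $\sigma(k/n)$ and bound its mean by $\sqrt{\lambda_n}|\Delta_n|$. The resulting problem does not depend on $k$. The same argument, without the variable $s$, gives~\eqref{drop} for $V_{n,k}$ uniformly in $k$. This covers $V_{n,k^\star}$ and $V_{n,+}$.
\end{proof}

Both proofs also apply to replicates. The bound $O(\vep_n\log n)$ on their mean puts them in the case $\gamma=0$.

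\subsection{Proofs of Propositions~\ref{prop_power} to~\ref{prop_threshold}}

\begin{proof}[\bf Proof of Proposition~\ref{prop_power}.]
Assume first $H_0$, and let $\mathsf s^2$ be the limiting variance of $V_n$. Given $(\xi,\varpi)$, the mean of a replicate is exactly $\E_0V_n$ for permutations. It is $\E_0V_n+o(1)$ for multipliers, by Lemma~\ref{lem_second}.

The weight vectors of two independent replicates $V_n'$ and $V_n''$ have inner products tending to zero in probability. By Lemma~\ref{lem_clt}, $V_n'-\E_0V_n$ and $V_n''-\E_0V_n$ converge jointly to independent $N(0,\mathsf s^2)$ variables. Thus, at each $x$, the conditional c.d.f.\ of $V_n'-\E_0V_n$ given the data has mean tending to $\Phi(x/\mathsf s)$ and variance tending to zero. The $p$-value is therefore
$$
1-\Phi\{(V_n-\E_0V_n)/\mathsf s\}+o_P(1).
$$
This remains true under the mixture $\Lambda_n$, which is contiguous because $\E_0\Lambda_n^2$ is bounded. By rotation invariance, it holds for each $e$. It remains to note that, in Theorem~\ref{thm_local}, the ratio of the limiting mean to $\mathsf s$ is $\lambda\ell^2\eff$.
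\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_eff}.]
Given the $S_i$, the benchmark statistic is distributed as $|\sqrt{\iota}\,Z+\sqrt{\lambda_n/\E S^2}\,e|^2$. Here $Z$ is standard normal and $\iota=1+O_P(n^{-1/2})$ is a weighted average of the $S_i^2/\E S^2$. The limiting power of the benchmark is thus $\Phi(\lambda/\E S^2-z_\alpha)$.

For a shift, $\ell=\E S^{-1}$. Since $\lambda_n$ is proportional to the sample size, Proposition~\ref{prop_power} gives the efficiency. Finally, $\E S^{-1}\ge1/\E S\ge(\E S^2)^{-1/2}$, with equality only for constant $S$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_orthants}.]
Write $\G(f)=W(f)-W(1)P_0f$, where $W$ is white noise with intensity $P_0$, and let $\mu_d'=\E\sup_\OO|W|$. Consider the $2^d$ orthants whose corner $x$ has $\Phi(x_j)\in\{1-1/d,1\}$ for all $j$. If two corners differ in $l$ coordinates, the symmetric difference has probability at least $l/(3d)$. Sudakov's minoration gives $\mu_d'\ge c\sqrt d$.

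Fix $x_0\in\R$, and let $\OO_j$ be the class of orthants with $x_j\le x_0$. After transformation to uniform margins, rescaling the $j$th coordinate shows that $\E\sup_{\OO_j}|W|=\sqrt{\Phi(x_0)}\,\mu_d'$. Apply Lemma~\ref{lem_emp} to these classes and their complements. Under $H_0$, the mean of $T_{n,\vee}$ is $\mu_d'/2+o(\sqrt d)$, and that of its restriction to $\OO_j$ is $\sqrt{\Phi(x_0)}\,\mu_d'/2+o(\sqrt d)$.

By bounded differences and a union bound over $j$, the classes $\OO_1,\dots,\OO_d$ can be removed without changing $T_{n,\vee}$, with probability tending to one. The same holds for a permuted sample. Up to $o_P(1)$, the $p$-value therefore equals a permutation $p$-value $p^\flat$ that depends only on the censored data $Z_{ij}\vee x_0$. For $\alpha'>\alpha$, the event $B=\{p^\flat\le\alpha'\}$ has null probability at most $\alpha'$. By contiguity, the average power is at most $\E_0(\1_B\Lambda_n)+o(1)$.

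Here $\Lambda_n=\Lambda_n^g$ with $g=1$, so $\Lambda_n=\exp(\theta Q-\theta^2/2)+o_P(1)$. Replace each $Z_{ij}$ that exceeds $x_0$ by a fresh draw from the law of $N$ given $N\le x_0$. The new array is i.i.d.\ and independent of the censored data. Standardize it, and let $\tilde Q$ be computed from it like $Q$. As the columns are independent, a fourth-moment computation gives $\E_0(Q-\tilde Q)^2\to2(1-r_0^2)$. Here $r_0$ is the correlation between an old and a new entry, and $r_0\to1$ as $x_0\to\infty$.

For $K>0$, the function $x\mapsto\min\{K,\exp(\theta x-\theta^2/2)\}$ is $K\theta$-Lipschitz. Use the bound on $\E_0\Lambda_n^2$ and the independence of $B$ and $\tilde Q$ to get
$$
\limsup_n\E_0(\1_B\Lambda_n)\le\alpha'+2K\theta\sqrt{2(1-r_0^2)}+C/K .
$$
Let $x_0\to\infty$, then $K\to\infty$, and finally $\alpha'\downarrow\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_threshold}.]
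Replicates satisfy Theorem~\ref{thm_threshold}(i) with $\gamma=0$. For the original sample, the limit in that theorem is at least $\sigma(s)L_*$ for every $s$. If $\gamma>\gamma_*$, it is strictly larger for all $s$ near $t$. If $\gamma>\gamma_\vee$, its supremum exceeds $L_*/2$. Above the threshold, the limit of $d^{-1/2}V_n$ thus exceeds that of $d^{-1/2}V_n'$, and the $p$-value tends to zero.

Below the threshold, \eqref{drop} holds for the statistic and for its replicates. Up to $o_P(1)$, they coincide with their versions computed from $\HH^\circ$, which have the null law in dimension $d-1$. As in the proof of Proposition~\ref{prop_power}, the $p$-value is then asymptotically uniform.
\end{proof}

\end{document}
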